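# On Learning Derivatives Without Compactness: Sobolev-Constrained Least Squares Networks at the Critical Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Gallant and White (1992) showed that a network with $r$ inputs, fitted by least squares inside a ball of the Sobolev space $W^{s,p}$, learns a mapping and its first $m$ derivatives uniformly when $s=m+\lfloor r/p\rfloor+1$. We determine how far this order can be lowered for $1\le p<\infty$. We assume that the inputs fill a cube evenly, the errors are i.i.d. with mean zero and finite variance, and the mapping is interior to the ball. We ask for consistency of all logistic network fits whose mean squared residual is within $o(n^{-2s/(2s+r)})$ of the least possible in the ball. The order can be lowered only for $p=1$, and only to $m+r$, where compactness is lost. At that order strong consistency holds if and only if*

$$0<E|e_t|^{\alpha}<\infty,\qquad \alpha=2+\frac{r^2}{2m^2+4mr+r^2}.$$

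*Thus noise is necessary, and finite variance is never sufficient. In the same setting, for $s>\max(m+r/p,\,r/2)$ and nonzero errors satisfying a sharp moment condition, we also find the exact worst-case exponent at which the derivatives are learned.*

**Keywords**—Estimating derivatives, Critical Sobolev embedding, Least squares, Heavy tails.

## 1. INTRODUCTION

Single hidden-layer networks can approximate a mapping together with its derivatives (Hornik, Stinchcombe, & White, 1990). Gallant and White (1992), hereafter GW, proved that least squares finds such approximations when the search is confined to a Sobolev ball. Their argument needs the ball to be precompact for uniform convergence of derivatives, and this dictates their order of smoothness.

Much has since been learned about constrained least squares. Mean square rates were obtained by Nemirovskii, Polyak, and Tsybakov (1985) and, for total variation penalties, by Mammen and van de Geer (1997). Han and Wellner (2019) and Kuchibhotla and Patra (2022) give moment conditions under which such rates survive heavy tails. Uniform rates for function values are known under Lipschitz constraints, including for networks (Schmidt-Hieber & Zamolodtchikov, 2024; Peng, 2026). Pointwise bounds are known for univariate total variation denoising (Zhang & Chatterjee, 2023).

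These results do not decide whether compactness is needed for learning derivatives. At the critical order, the ball contains spikes whose mean square is arbitrarily small and whose $m$-th derivative has fixed size. No mean square rate can exclude them.

We show that noise excludes them, and that an exact moment condition determines when it does. To our knowledge this is the first uniform consistency theorem for derivatives of the constrained least squares fit at the critical order. It holds in every dimension and up to the boundary. The same argument gives the worst-case rate of the GW rule at higher orders. Our setting is narrower than that of GW in two respects: the inputs must fill a cube evenly, and the networks, which we take to be logistic, must be sufficiently wide.

## 2. HEURISTICS

We observe $y_t=g^*(x_t)+e_t$, with $x_t\in X=[0,1]^r$. For an integer $s\ge1$ and $1\le p<\infty$, put

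$$\|g\|_{s,p}^p=\sum_{|\lambda|\le s}\int_X|D^\lambda g|^p,\qquad |g|_{Q}^p=\sum_{|\lambda|=s}\int_Q|D^\lambda g|^p,\qquad \|g\|_{m,\infty}=\max_{|\lambda|\le m}\sup_X|D^\lambda g|.$$

Let $\mathcal G=\{g\in W^{s,p}:\|g\|_{s,p}\le B\}$. Let $\mathcal G_K$ consist of the members of $\mathcal G$ of the form $\sum_{j\le K}\beta_jG(\gamma_{j0}+\gamma_j'x)$, with $G$ logistic. The GW rule minimizes

$$S_n(g)=n^{-1}\sum_{t\le n}[y_t-g(x_t)]^2$$

over $\mathcal G_{K_n}$.

Write $\nu=s-r/p$. Call an integer $m\ge0$ *admissible* if $m<\nu$, or if $p=1$ and $m=\nu$. These are exactly the cases in which $W^{s,p}$ embeds in $C^m(X)$ (Adams & Fournier, 2003, chap. 4). The second case, $s=m+r$, is the *critical order*, and there the embedding is not compact. Except in Theorem 3.4, we assume that $m$ is admissible and that $s>r/2$. The latter condition is automatic for $p\le2$.

Define

$$\langle e,u\rangle_n=\sum_{t\le n}e_tu(x_t),\qquad [u]_n^2=\sum_{t\le n}u(x_t)^2,\qquad V_n(u)=2\langle e,u\rangle_n-[u]_n^2.$$

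Since $V_n(g-g^*)=n\{S_n(g^*)-S_n(g)\}$, least squares maximizes the gain $V_n$. Three scales will recur:

$$\Lambda_n=n^{r/(2s+r)},\qquad h_n=n^{-1/(2s+r)},\qquad w_n=(\Lambda_n/n)^{1/(2\nu+r)}.$$

The following informal picture guides the proofs. The fit spends its spare norm on following the noise at resolution $h_n$, and thereby gains an amount of order $\Lambda_n$. A unit of norm therefore has a price of order $\Lambda_n$.

A spike of width $w$ and height $w^\nu$ uses a fixed amount of norm and moves the $m$-th derivative by about $w^{\nu-m}$. Placed on an error of size $M$, it gains about $Mw^\nu-nw^{2\nu+r}$. It first pays for itself when $w$ is near $w_n$ and $M$ is near $\Lambda_nw_n^{-\nu}$. For $p<2$ we therefore define $\alpha>2$ by $n^{1/\alpha}=\Lambda_nw_n^{-\nu}$, that is,

$$\alpha=\frac{(2s+r)(2\nu+r)}{2s\nu+2r\nu+r^2}.\tag{1}$$

For $p\ge2$ we put $\alpha=2$. The largest of $n$ errors is almost surely $o(n^{1/\alpha})$ precisely when $E|e_t|^\alpha<\infty$.

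The balance between one large error and the local size of the function class also appears in the mean square bounds of Kuchibhotla and Patra (2022). We must show that it is the only obstruction to learning derivatives.

## 3. MAIN RESULT

Dyadic cubes are taken half open, except at the upper faces of $X$, and $|Q|$ denotes volume. The inputs *fill $X$ evenly* if there are $0<c_1\le c_2$ such that, for all large $n$, each dyadic cube with $|Q|\ge n^{-3/4}$ contains between $c_1n|Q|$ and $c_2n|Q|$ of $x_1,\dots,x_n$. The fill-in sequence $0,1,\frac12,\frac14,\frac34,\dots$ has this property. By Chernoff's bound, so does almost every i.i.d. sequence whose density is bounded above and away from zero.

We begin with a deterministic result that takes over the role of compactness. All proofs are in the Mathematical Appendix.

**THEOREM 3.1.** Let the inputs fill $X$ evenly, let $\{e_t\}$ be real numbers, and let $g^*,g_n\in\mathcal G$. Put $u_n=g_n-g^*$. Assume the following.

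(a) *Local smallness.* For each $\delta>0$ there is $C_\delta$ such that, for each finite union $U$ of dyadic cubes and all large $n$, every $u\in W^{s,p}$ vanishing off $U$ satisfies

$$|\langle e,u\rangle_n|\le\delta\Lambda_n|u|_X+C_\delta(|U|\Lambda_n)^{1/2}[u]_n.$$

(b) *Nonsatiation.* For each $R>0$ there is $b>0$ such that, for all large $n$, some $u$ with $\|u\|_{s,p}\le b$ has $V_n(u)\ge R\Lambda_n$.

(c) *Near optimality.* $V_n(u_n)\ge\sup_{g\in\mathcal G}V_n(g-g^*)-o(\Lambda_n)$.

Conclusion: $|u_n|_{Q_n}\to0$ for every sequence of cubes $Q_n\subset X$ whose sides tend to zero, and

$$\|u_n\|_{m,\infty}=o(w_n^{\nu-m}).\qquad\blacksquare$$

Condition (b) makes norm expensive, and Condition (a) says that little can be gained by spending it on a small set. The proof combines a cutoff, as in the concentration-compactness method of Lions (1985), with a comparison of nearby fits, as in Schmidt-Hieber and Zamolodtchikov (2024). The cutoff need not improve the fit locally. It frees norm that improves the fit elsewhere.

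The next result supplies Conditions (a) and (b) with no loss in the order of the moment.

**THEOREM 3.2.** Let a fixed input sequence fill $X$ evenly. If $\{e_t\}$ is i.i.d. with $Ee_t=0$ and $0<E|e_t|^\alpha<\infty$, then Conditions (a) and (b) hold almost surely. ∎

We now state the assumptions on the data and on the training.

**ASSUMPTION A.1.** The mapping $g^*$ belongs to $\mathcal G$. The errors are i.i.d. with mean zero and finite variance. The inputs are independent of the errors and almost surely fill $X$ evenly. ∎

**ASSUMPTION A.2.** The fit $\hat g_n$ belongs to $\bigcup_K\mathcal G_K$ and, almost surely,

$$S_n(\hat g_n)\le\inf_{g\in\bigcup_K\mathcal G_K}S_n(g)+o(n^{-2s/(2s+r)}).\qquad\blacksquare$$

Networks are dense in every $C^k(X)$ (Hornik et al., 1990). After a slight shrinkage, it follows that $\bigcup_K\mathcal G_K$ is dense in $\mathcal G$ for $\|\cdot\|_{s,p}$. Hence A.2 gives Condition (c).

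Lemma 4 shows that the GW rule, solved exactly or to within $1/n$, satisfies A.2 when $K_n$ grows fast enough. Polynomial growth suffices if $\nu>0$, and so whenever $m\ge1$.

**THEOREM 3.3.** Let $p=1$ and $s=m+r$, so that

$$\alpha=2+\frac{r^2}{2m^2+4mr+r^2}.$$

Suppose that A.1 holds.

(i) If $0<E|e_t|^\alpha<\infty$, every sequence satisfying A.2 has $\|\hat g_n-g^*\|_{m,\infty}\to0$ a.s.

(ii) If $E|e_t|^\alpha=\infty$ and $\|g^*\|_{s,1}<B$, every sequence satisfying A.2 has $\limsup_n\|\hat g_n-g^*\|_{m,\infty}>0$ a.s.

(iii) If $e_t=0$ and $\|g^*\|_{s,1}<B$, some sequence satisfying A.2 has $\liminf_n\|\hat g_n-g^*\|_{m,\infty}>0$. ∎

By part (i), every feature of $g^*$ that is continuous for $\|\cdot\|_{m,\infty}$ is learned with one derivative fewer than GW require at $p=1$. By part (ii), their finite variance assumption no longer suffices, even for $g^*=0$.

For the first derivative of a function of one variable, the threshold is $15/7$ moments. On this class, the general conditions of Han and Wellner and of Kuchibhotla and Patra ask for $5$ and $13/5$ moments, respectively, to obtain the mean square rate alone. (The latter authors also allow heteroscedasticity.)

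No further reduction of the order is possible.

**THEOREM 3.4.** Let $s<m+r/p$, or let $s=m+r/p$ with $p>1$. Let $g^*\in\mathcal G\cap C^m(X)$. Whatever the data, some sequence satisfying A.2 has $\|\hat g_n-g^*\|_{m,\infty}\to\infty$. ∎

Theorem 3.4 and part (iii) of Theorem 3.3 are elementary, and they use the freedom to choose among near minimizers. Part (ii) leaves no such freedom, since every near minimizer fails.

## 4. THE RATE OF LEARNING ABOVE THE CRITICAL ORDER

The same tools measure the speed of the GW rule. The next result covers the order $s=m+\lfloor r/p\rfloor+1$ whenever it exceeds $r/2$.

**THEOREM 4.1.** Let $1\le p<\infty$, $s>r/2$, and $m<\nu$. Suppose that A.1 and A.2 hold and that $Ee_t^2>0$. Put

$$\rho=\frac{2s}{2s+r}\cdot\frac{\nu-m}{2\nu+r}.$$

(i) If $E|e_t|^\alpha<\infty$, then $n^\rho\|\hat g_n-g^*\|_{m,\infty}\to0$ a.s.

(ii) If $E|e_t|^\alpha=\infty$ and $\|g^*\|_{s,p}<B$, then $\limsup_n n^\rho\|\hat g_n-g^*\|_{m,\infty}=\infty$ a.s.

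(iii) Let $E|e_t|^\alpha<\infty$ and $\varepsilon_n\downarrow0$. There are smooth $g_n^*$ with $\|g_n^*\|_{s,p}\le B/2$ such that, when the $n$-th fit is trained on $y_t=g_n^*(x_t)+e_t$, almost surely

$$\|\hat g_n-g_n^*\|_{m,\infty}\ge\varepsilon_nn^{-\rho}\quad\text{for all large }n.\qquad\blacksquare$$

Under the moment condition, Steps 1 and 4 of the proof of Theorem 3.1 also give the bound $O(n^{-\rho})$ uniformly over $g^*\in\mathcal G$. Thus $\rho$ is the exact worst-case exponent.

With Gaussian errors, local polynomial smoothing attains the exponent $(\nu-m)/(2\nu+r)$, apart from logarithms (cf. Stone, 1982). Constrained least squares attains only the fraction $2s/(2s+r)$ of it. For $p=2$ this is the loss one expects of a smoothing spline tuned for mean square error. For $r=m=p=1$ and the GW order $s=3$, the exponent is $6/35$ rather than $1/5$, and it is attained exactly when $E|e_t|^{35/17}<\infty$.

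The negative results concern least squares, not all estimators. We do not know what happens at the critical order when $K_n$ grows too slowly for A.2 to hold.

## REFERENCES

Adams, R. A., & Fournier, J. J. F. (2003). *Sobolev spaces* (2nd ed.). Academic Press.

Bagby, T., Bos, L., & Levenberg, N. (2002). Multivariate simultaneous approximation. *Constructive Approximation*, **18**, 569–577.

Birman, M. Sh., & Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, **2**, 295–317.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités*, **4**, 1–27.

Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, **185**, 371–381.

Gallant, A. R., & White, H. (1992). On learning the derivatives of an unknown mapping with multilayer feedforward networks. *Neural Networks*, **5**, 129–138.

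Han, Q., & Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics*, **47**, 2286–2319.

Hornik, K., Stinchcombe, M., & White, H. (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks*, **3**, 551–560.

Kuchibhotla, A. K., & Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Annals of Statistics*, **50**, 277–302.

Lions, P.-L. (1985). The concentration-compactness principle in the calculus of variations. The limit case, part 1. *Revista Matemática Iberoamericana*, **1**, 145–201.

Mammen, E., & van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics*, **25**, 387–413.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, **8**, 164–177.

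Nemirovskii, A. S., Polyak, B. T., & Tsybakov, A. B. (1985). Rate of convergence of nonparametric estimates of maximum-likelihood type. *Problems of Information Transmission*, **21**, 258–272.

Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Schmidt-Hieber, J., & Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, **30**, 1845–1877.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

Zhang, T., & Chatterjee, S. (2023). Element-wise estimation error of generalized fused lasso. *Bernoulli*, **29**, 2691–2718.

## MATHEMATICAL APPENDIX

We condition on the inputs. Constants $c,C>0$ may depend on $r,s,p,m,B,c_1,c_2$ and the error distribution. Put $\tau=2\nu+r$ and $1/p'=1-1/p$.

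For a cube $Q=x_Q+\ell X$, write $u^Q(z)=u(x_Q+\ell z)$, so that $|u^Q|_X=\ell^\nu|u|_Q$. Let $[u]_{n,Q}^2$ be the part of $[u]_n^2$ contributed by $Q$.

Since $r/2<s\le\nu+r$, we have $h_n^r\ge n^{-1/2}$ and $w_n^r\ge n^{-2/3}$. Every cube to which we apply Lemma 1 or the counting bounds therefore has volume at least $n^{-7/10}$ for large $n$.

**LEMMA 1.** For large $n$, every dyadic cube $Q$ of side $\ell$ with $\ell^r\ge n^{-7/10}$, and every $u\in W^{s,p}$,

$$\|u^Q\|_{s,p}\le C\{\ell^\nu|u|_Q+(n\ell^r)^{-1/2}[u]_{n,Q}\},\tag{2}$$

$$\sup_Q|u|\le C\{\ell^m\|u\|_{m,\infty}+(n\ell^r)^{-1/2}[u]_{n,Q}\}.\tag{3}$$

*Proof.* By equivalence of norms, a polynomial $P$ of degree less than $s$ satisfies $|P|\ge\frac12\sup_Q|P|$ on some dyadic subcube of fixed relative size. That subcube contains at least $cn\ell^r$ inputs. Hence

$$\|P^Q\|_{s,p}\le C(n\ell^r)^{-1/2}[P]_{n,Q}.$$

The Poincaré inequality provides $P$ with $\|(u-P)^Q\|_{s,p}\le C\ell^\nu|u|_Q$. By embedding, $\sup_Q|u-P|$ obeys the same bound. Thus $[P]_{n,Q}\le[u]_{n,Q}+C(n\ell^r)^{1/2}\ell^\nu|u|_Q$, and (2) follows. For (3), use instead the Taylor polynomial of degree $m-1$, or zero if $m=0$. ∎

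**Proof of Theorem 3.1.**

*Step 1: lower derivatives converge.* By (a), for $u$ vanishing off $U$ and large $n$,

$$V_n(u)\le\{2\delta|u|_X+2C_\delta^2|U|\}\Lambda_n-\tfrac12[u]_n^2.\tag{4}$$

Let $\Psi_n(b)=\sup\{V_n(g-g^*):\|g\|_{s,p}\le b\}$. Taking $U=X$ and $\delta=1$ gives $0\le\Psi_n(B)\le C_0\Lambda_n$ for some $C_0>0$. With (c), it also gives $[u_n]_n^2=O(\Lambda_n)$.

Sum (2) over the cubes of a fixed side $\ell$ and use Hölder's inequality. This yields

$$\int_X|u_n|\le C\ell^s|u_n|_X+Cn^{-1/2}[u_n]_n.$$

Since $\ell$ is arbitrary, $u_n\to0$ in $L^1$. The embedding of $W^{s,p}$ in $W^{s-1,p}$ is compact, so $u_n\to0$ in $W^{s-1,p}$.

*Step 2: norm has a price.* The function $\Psi_n$ is concave, because $V_n$ is concave and the norm is convex. By (b), there is a fixed $B'>B$ with $\Psi_n(B')\ge2C_0\Lambda_n$ for large $n$. Comparing slopes gives

$$\Psi_n(B-a)\le\Psi_n(B)-c_0a\Lambda_n\quad(0<a\le B),\qquad c_0=\frac{C_0}{B'-B}.\tag{5}$$

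*Step 3: norm does not concentrate.* Suppose that $|u_n|_{Q_n}^p\ge\varepsilon>0$ along a subsequence. We may assume that the cubes shrink to a point $x_0$. Since $|g^*|_{Q_n}\to0$, we have $|g_n|_{Q_n}^p\ge\varepsilon-o(1)$.

Let $U$ be a finite union of dyadic cubes that contains a relative neighborhood of $x_0$. Take it so small that $\sum_{|\lambda|\le s}\int_U|D^\lambda g^*|^p\le\varepsilon/2$. Choose a smooth $\chi:X\to[0,1]$ that vanishes off $U$ and equals one near $x_0$. Put

$$\tilde g_n=g_n-\chi u_n.$$

By Step 1 and Leibniz's rule, $D^\lambda(\chi u_n)=\chi D^\lambda u_n+o(1)$ in $L^p$ for $|\lambda|\le s$. Hence $|\chi u_n|_X\le2B+o(1)$. Convexity also gives

$$\|\tilde g_n\|_{s,p}^p\le\sum_{|\lambda|\le s}\int_X\{(1-\chi)|D^\lambda g_n|^p+\chi|D^\lambda g^*|^p\}+o(1)\le B^p-\varepsilon/3.$$

So $\|\tilde g_n\|_{s,p}\le B-a$, where $a>0$ depends only on $\varepsilon,B,p$.

The functions $\chi u_n$ and $(1-\chi)u_n$ have a nonnegative product. Therefore

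$$V_n(u_n)\le V_n(\tilde g_n-g^*)+V_n(\chi u_n).$$

Apply (c) to the left side, and (5) and (4) to the two terms on the right. After division by $\Lambda_n$, the limit is

$$c_0a\le4\delta B+2C_\delta^2|U|.$$

Choosing first $\delta$ and then $U$ small gives a contradiction.

*Step 4: uniform convergence.* Fix $R\ge1$ and partition $X$ into dyadic cubes of side $\ell\in[Rw_n,2Rw_n)$. Use (2), the embedding in $C^m$, and the identity $\Lambda_n=nw_n^\tau$. We obtain

$$\|u_n\|_{m,\infty}\le Cw_n^{\nu-m}\Big\{R^{\nu-m}\max_Q|u_n|_Q+R^{-r/2}\Big\}.$$

The maximum tends to zero by Step 3. Now let $R\to\infty$. ∎

We turn to the probabilistic estimates. Let

$$\psi_k(\theta)=E\min(|e_1|/\theta,1)^k.$$

Because $\sum_j2^j\min(x2^{-j/\alpha},1)^q\le Cx^\alpha$ for $q>\alpha$, we have

$$\sum_{N=2^j}N\psi_q(aN^{1/\alpha})<\infty\quad\text{if }a>0,\ q>\alpha,\ E|e_1|^\alpha<\infty.\tag{6}$$

For a given $N$, define

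$$T_Q=\max_{n\le N}\ \sup_{\|u^Q\|_{s,p}\le1}\Big|\sum_{t\le n,\ x_t\in Q}e_tu(x_t)\Big|.$$

These variables are independent for disjoint cubes.

**LEMMA 2.** Let $p\le2$ and $k\ge2$. If $Q$ contains $J$ of the first $N$ inputs, then

$$ET_Q^k\le C_k\{(JEe_1^2)^{k/2}+JE|e_1|^k\},\tag{7}$$

with a constant that does not depend on the centered error distribution. Moreover, for every $\theta>0$,

$$P(T_Q>\theta)\le C_k\{(JEe_1^2/\theta^2)^{k/2}+J\psi_k(\theta)\}.\tag{8}$$

*Proof.* Rosenthal's inequality bounds $E|\sum a_te_t|^k$ by the right side of (7) for any $J$ constants with $|a_t|\le1$. Rescale $Q$ to $X$, call the rescaled inputs $z_t$, and extend $u$ to a compactly supported function on $\mathbb R^r$ of comparable norm.

Suppose first that $sp>r$. The Hausdorff–Young inequality bounds $(1+|\xi|)^s\hat u(\xi)$ in $L^{p'}$. The weight $(1+|\xi|)^{-sp}$ is integrable. Fourier inversion, followed by the Hölder and Jensen inequalities, gives

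$$T_Q^k\le C\int\max_{n\le N}\Big|\sum_{t\le n,\ x_t\in Q}e_t\exp(i\xi'z_t)\Big|^k(1+|\xi|)^{-sp}\,d\xi.$$

The Doob and Rosenthal inequalities now give (7).

The remaining case is $p=1$, $s=r$. Here $u(z)=\int_{y\le z}\partial_1\cdots\partial_ru(y)\,dy$, so

$$T_Q\le C\max_{n\le N,\ y}\Big|\sum_{t\le n,\ x_t\in Q,\ z_t\ge y}e_t\Big|.$$

These are rectangular partial sums of an array of independent centered variables with $r+1$ indices. By Cairoli's (1970) inequality, their maximum has $L^k$ norm at most $(k/(k-1))^{r+1}$ times that of the total sum. Again (7) follows.

For (8), we may assume that $JEe_1^2/\theta^2$ is below a small constant. Outside an event of probability at most $J\psi_k(\theta)$, the errors in $Q$ equal their truncations at $\theta$. The mean of a truncation is at most $Ee_1^2/\theta$ in modulus, so centering changes $T_Q$ by at most $CJEe_1^2/\theta\le\theta/2$. Apply Markov's inequality and (7) to the centered truncations. ∎

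The next lemma subdivides cubes adaptively, in the manner of Birman and Solomjak (1967). Here the subdivision is driven by the noise.

**LEMMA 3.** Let $p<2$. There are $q>\alpha$ and $C$ with the following property. Fix $\delta>0$, let $N$ be large depending on $\delta$, and let $\delta\Lambda_N\le L\le N^{1/2}$. Define

$$w=(L/N)^{1/\tau},\qquad H=(L^{2/p}/N)^{1/\tau},\qquad A=Lw^{-\nu}.$$

Let $U$ be a nonempty union of dyadic cubes of side at least $H$, and let $Z\ge|U|H^{-r}$. Outside an event of probability at most

$$C\{N^{-1}+H^{-r}Z^{-2}+(1+L/Z)^2N\psi_q(A)\},\tag{9}$$

we have, for all $n\in[N/2,N]$ and all $u$ vanishing off $U$,

$$|\langle e,u\rangle_n|\le C\{L^{1/p}Z^{1/p'}|u|_X+Z^{1/2}[u]_n\}.\tag{10}$$

*Proof.* Put $\kappa=\tau/(2/p-1)\ge r$ and $\zeta=(\kappa-r)/2$. Then $(H/w)^\kappa=L$ and $H\le1$. Define the thresholds

$$\theta_\ell=(N\ell^r)^{1/2}(H/\ell)^{\kappa/2}.$$

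The identities $A^2=LNw^r$ and $\zeta-\nu=\kappa/p'$ give

$$\theta_\ell=A(w/\ell)^\zeta,\qquad \theta_\ell\ell^\nu=L^{1/p}(H/\ell)^{\kappa/p'}.\tag{11}$$

We first check that $\zeta\alpha<\kappa$. For the particular value $L=\Lambda_N$ we have $H=h_N$ and $A^\alpha=N$. Therefore $A^{\alpha-2}=N/A^2=(H/w)^r$. Also $A=\theta_H(H/w)^\zeta>(H/w)^\zeta$. Hence $\zeta(\alpha-2)<r$, which is the claim. Fix $q>\alpha$ with $\zeta q<\kappa$, and fix $k\ge\max\{q,\,6(2s+r)/r\}$.

Consider the dyadic sides $\ell\in[w,H]$. Call a cube of side $\ell$ *bad* if $T_Q>\theta_\ell$, and let $D_\ell$ count the bad cubes of that side in $U$. Write $\Delta=N\psi_q(A)$.

By (11), $\psi_k(\theta_\ell)\le(\ell/w)^{\zeta q}\psi_q(A)$. Since $D_\ell$ is a sum of independent indicators, (8) yields

$$\operatorname{Var}D_\ell\le ED_\ell\le C|U|\ell^{-r}(\ell/H)^{\kappa k/2}+C(\ell/w)^{\zeta q}\Delta.\tag{12}$$

At the smallest side, (12) is at most $Cw^{-r}L^{-k/2}+C\Delta\le C(N^{-1}+\Delta)$. Apart from an event of this probability, no cube of the smallest side is bad.

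Next put

$$Y=\sum_\ell(H/\ell)^\kappa D_\ell=L\sum_\ell(w/\ell)^\kappa D_\ell.$$

In this sum, the contribution of the first term of (12) decreases geometrically away from $\ell=H$. That of the second decreases geometrically away from $\ell=w$, because $\zeta q<\kappa$. The same is true of the contributions to the standard deviation. Consequently

$$EY\le C(|U|H^{-r}+L\Delta),\qquad(\operatorname{Var}Y)^{1/2}\le C(H^{-r/2}+L\Delta^{1/2}).$$

If $L\Delta>Z$, then (9) exceeds one and there is nothing to prove. Otherwise Chebyshev's inequality gives $Y\le CZ$ outside an event whose probability is bounded by (9).

Now partition $U$ into cubes of the largest side under consideration, and subdivide each bad cube until none remains. Each final cube either has the largest side or has a bad parent. Hence the final partition satisfies

$$W:=\sum_Q(H/\ell_Q)^\kappa\le C|U|H^{-r}+CY\le CZ.$$

On each final cube $T_Q\le\theta_{\ell_Q}$. By (2), (11), and Hölder's inequality,

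$$|\langle e,u\rangle_n|\le C\sum_Q\theta_{\ell_Q}\{\ell_Q^\nu|u|_Q+(N\ell_Q^r)^{-1/2}[u]_{n,Q}\}\le C\{L^{1/p}W^{1/p'}|u|_X+W^{1/2}[u]_n\}.\qquad\blacksquare$$

**Proof of Theorem 3.2.** For Condition (a), it suffices to treat one pair $(\delta,U)$, since countably many pairs are enough. Let $N$ run through the powers of two.

*Condition (a), $p<2$.* Apply Lemma 3 with

$$L=\delta\Lambda_N,\qquad Z=|U|H^{-r}=|U|\delta^{-2r/(p\tau)}\Lambda_N.$$

Then $A$ is a constant multiple of $N^{1/\alpha}$, and $L/Z$ is constant. By (6), the probabilities (9) are summable. Thus (10) holds almost surely for all large $N$. Its first coefficient satisfies

$$L^{1/p}Z^{1/p'}\le\delta^{(2s-r)/(p\tau)}\Lambda_N.$$

The exponent is positive, so (a) follows on renaming $\delta$.

*Condition (a), $p\ge2$.* By Hölder's inequality we may take $p=2$. Use cubes of one dyadic side $\ell\in(\delta h_N/2,\delta h_N]$. We claim that almost surely, for large $N$,

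$$\sum_{Q\subset U}T_Q^2\le C|U|N.\tag{13}$$

By (6) with $q=4$, the first $N$ errors eventually equal their truncations at $N^{1/2}$. Centering these changes each $T_Q$ by at most $CN^{1/2}\ell^r$, which is negligible in (13). For the centered truncations, (7) gives

$$\sum_Q ET_Q^2\le C|U|N,\qquad\sum_Q ET_Q^4\le CN^2\{\ell^r+N\psi_4(N^{1/2})\}.$$

Independence, Chebyshev's inequality, and (6) prove the claim. Combining (13) with (2) gives

$$|\langle e,u\rangle_n|\le C\delta^{s-r/2}\Lambda_n|u|_X+C\delta^{-r/2}(|U|\Lambda_n)^{1/2}[u]_n.$$

*Condition (b).* Fix $\eta>0$ and a dyadic side $\ell\in(\eta h_n/2,\eta h_n]$. Let $\phi$ be a smooth function with values in $[0,1]$, supported in the interior of $X$ and equal to one on some dyadic subcube. Let $\phi_Q$ be its rescaled copy on $Q$, and put $\xi_Q=\langle e,\phi_Q\rangle_n$.

We have $E\xi_Q^2\le Cn\ell^r$. The Marcinkiewicz–Zygmund and Jensen inequalities give

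$$E|\xi_Q|\ge c\,E|e_1|\,[\phi_Q]_n\ge c(n\ell^r)^{1/2}.$$

By the Paley–Zygmund inequality, the independent events $\{|\xi_Q|\ge c(n\ell^r)^{1/2}\}$ have probabilities bounded away from zero. Hoeffding's inequality and the Borel–Cantelli lemma then show that, almost surely for large $n$,

$$\sum_Q|\xi_Q|\ge c\ell^{-r}(n\ell^r)^{1/2}.$$

Take $u=a(n\ell^r)^{-1/2}\sum_Q\operatorname{sgn}(\xi_Q)\phi_Q$, with $a$ small and independent of $\eta$. Then

$$V_n(u)\ge(2ca-Ca^2)\ell^{-r}\ge c\eta^{-r}\Lambda_n,\qquad\|u\|_{s,p}\le C\eta^{-s-r/2}.$$

Letting $\eta$ run through a sequence tending to zero proves (b). ∎

**Proof of Theorems 3.3(i) and 4.1(i).** Combine Theorems 3.1 and 3.2. We have $w_n^{\nu-m}=n^{-\rho}$, and this equals one at the critical order. ∎

**Proof of Theorems 3.3(ii) and 4.1(ii).** The variance is finite, so here $p<2$.

*Step 1: one error dominates infinitely often.* Fix $\eta>0$. For large $n$, choose $A_n$ with $n\psi_\alpha(A_n)=\eta$. As $A\to\infty$, we have $A^\alpha\psi_\alpha(A)\uparrow\infty$, and $A^2\psi_\alpha(A)\to0$ by dominated convergence. Therefore

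$$A_n/n^{1/\alpha}\to\infty,\qquad A_n/n^{1/2}\to0.$$

The value of $L$ that gives $A=A_n$ in Lemma 3 is $L_n=A_n(A_n/n)^{\nu/(\nu+r)}$. It lies in $[\Lambda_n,n^{1/2}]$ for large $n$.

Apply that lemma with $N=n$, $U=X$, and $Z=L_n\ge H^{-r}$. The event $F_n$ that

$$|\langle e,u\rangle_{n-1}|\le C\{L_n|u|_X+L_n^{1/2}[u]_n\}\quad\text{for all }u\tag{14}$$

has probability at least $1-C\eta-o(1)$. It depends only on $e_1,\dots,e_{n-1}$, and $C$ does not depend on $\eta$.

For $R\ge1$, let $E_n=\{|e_n|>RA_n\}$. We show that $\sum P(E_n)=\infty$, following an idea of Erickson (1973). The variables

$$\min(|e_1|/A,1)^\alpha/\psi_\alpha(A)$$

have mean one and tend to zero as $A\to\infty$. They are dominated by $1_{\{e_1\ne0\}}/\psi_\alpha(|e_1|)$, because $\psi_\alpha(A)$ decreases and $A^\alpha\psi_\alpha(A)$ increases. The dominating variable must therefore have infinite mean.

Also $\psi_\alpha(x/R)\le R^\alpha\psi_\alpha(x)$. Hence $x>RA_n$ whenever $n<\eta R^{-\alpha}/\psi_\alpha(x)$. Counting these $n$ at $x=|e_1|$ and taking expectations proves the divergence. The independent events $E_n$ thus occur infinitely often, almost surely.

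The event $F_n$ is independent of $E_n,E_{n+1},\dots$. Decomposing according to the last $E_n$ that occurs gives

$$P\Big(\bigcup_{n=n_0}^{n_1}(E_n\cap F_n)\Big)\ge\inf_{n\ge n_0}P(F_n)\;P\Big(\bigcup_{n=n_0}^{n_1}E_n\Big).$$

So $E_n\cap F_n$ occurs infinitely often with probability at least $1-C\eta$.

*Step 2: the fit follows that error.* Work on $E_n\cap F_n$ with $n$ large. Put

$$M=|e_n|,\qquad\omega=(M/n)^{1/(\nu+r)},\qquad\Gamma=M\omega^\nu=n\omega^\tau.$$

Then $\Gamma\ge RL_n\ge\Lambda_n$. Along these times $\omega/w_n\to\infty$. Also $\omega\to0$, since $e_n=o(n^{1/2})$ almost surely. By (14), every $u$ with $|u|_X\le2B$ satisfies

$$2e_nu(x_n)-\tfrac32[u]_n^2-C\Gamma/R\ \le\ V_n(u)\ \le\ 2e_nu(x_n)-\tfrac12[u]_n^2+C\Gamma/R.\tag{15}$$

Let $\varphi$ be smooth and compactly supported with $\varphi(0)=1$, and set

$$v(x)=b\operatorname{sgn}(e_n)\,\omega^\nu\varphi((x-x_n)/\omega).$$

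Then $\|v\|_{s,p}\le Cb$ and $[v]_n^2\le Cb^2\Gamma$. Fix $b>0$ so small that $g^*+v\in\mathcal G$ and $\frac32[v]_n^2\le b\Gamma/2$. Then fix $R$ so that $C/R\le b/8$ in (15).

Write $u_n=\hat g_n-g^*$. Assumption A.2 gives $V_n(u_n)\ge V_n(v)-o(\Lambda_n)$. The two sides of (15) now imply

$$2M|u_n(x_n)|\ge b\Gamma+\tfrac12[u_n]_n^2.$$

Apply (3) on the dyadic cube containing $x_n$ with side $\ell\in[R'\omega,2R'\omega)$. Since $M^2/(n\omega^r)=\Gamma$, we get

$$2M|u_n(x_n)|\le CM\ell^m\|u_n\|_{m,\infty}+C(R')^{-r}\Gamma+\tfrac12[u_n]_n^2.$$

For a large fixed $R'$, the last two displays give

$$\|u_n\|_{m,\infty}\ge c'\omega^{\nu-m},$$

where $c'>0$ depends on neither $n$ nor $\eta$. At the critical order this lower bound is constant. If $\nu>m$, its ratio to $n^{-\rho}$ tends to infinity. Letting $\eta\downarrow0$ completes both proofs. ∎

**Proof of Theorems 3.3(iii) and 3.4.** For each $n$, choose an open cube in $X$ that contains none of $x_1,\dots,x_n$.

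At the critical order, a bump on this cube of width $\ell$ and height $b\ell^m$ has $\|v\|_{s,1}\le Cb$ and $\|v\|_{m,\infty}\ge cb$. For a small fixed $b$, the function $g^*+v$ lies in $\mathcal G$ and fits noiseless data exactly. A sufficiently close network in $\mathcal G$ has $S_n\le1/n$ and remains at distance $cb/2$ from $g^*$. This proves Theorem 3.3(iii).

In Theorem 3.4, the embedding in $C^m$ fails even locally. The cube therefore supports smooth functions $v$ with $\|v\|_{s,p}$ arbitrarily small and $\|v\|_{m,\infty}$ arbitrarily large. Take a network $g$ with $\|g\|_{s,p}<B$ whose value of $S_n$ is within $1/n$ of the infimum. Choose $v$ so that $\|g+v\|_{s,p}<B$ and $\|g+v-g^*\|_{m,\infty}>n$. A network close enough to $g+v$ in $C^{\max(s,m)}(X)$ retains both inequalities and is within $2/n$ of the infimum. ∎

**Proof of Theorem 4.1(iii).** Choose $a_n\to0$ with $a_n\ge1/\log n$ and $a_n^{\nu-m}/\varepsilon_n\to\infty$. With $\phi$ as in the proof of Theorem 3.2 and $b$ small, set

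$$\ell_n=a_nw_n,\qquad g_n^*(x)=b\ell_n^\nu\phi(x/\ell_n).$$

Then $\|g_n^*\|_{s,p}\le B/2$ and $[g_n^*]_n^2=o(\Lambda_n)$. Least squares for these data maximizes

$$\tilde V_n(g)=V_n(g)+2\sum_{t\le n}g_n^*(x_t)g(x_t),$$

and $|\tilde V_n(g)-V_n(g)|\le o(\Lambda_n^{1/2})[g]_n$.

Both criteria vanish at $g=0$. By (4), both are below $-\Lambda_n$ when $g\in\mathcal G$ and $[g]_n^2>C\Lambda_n$. On the rest of $\mathcal G$ they differ by $o(\Lambda_n)$ uniformly. So $\hat g_n$ satisfies Condition (c) for the mapping $g^*=0$.

By Theorem 3.1, the function $f_n(z)=\ell_n^{-\nu}\hat g_n(\ell_nz)$ has $|f_n|_X\to0$. By the Poincaré inequality and embedding, its distance in $C^m(X)$ from the polynomials of degree less than $s$ tends to zero.

The function $\partial_1^m\phi$ is not a polynomial, so it has positive uniform distance from that finite-dimensional space. Hence $\sup_X|\partial_1^m(f_n-b\phi)|\ge c$ for large $n$. Rescaling gives

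$$\|\hat g_n-g_n^*\|_{m,\infty}\ge ca_n^{\nu-m}n^{-\rho}\ge\varepsilon_nn^{-\rho}.\qquad\blacksquare$$

**LEMMA 4.** Under A.1 there are integers $K_n^0$, depending on the data only through the inputs, such that $K_n\ge K_n^0$ implies

$$\inf_{\mathcal G_{K_n}}S_n\le\inf_{\mathcal G}S_n+O(1/n)\quad\text{a.s.}$$

If $\nu>0$, then $K_n^0$ can be taken nonrandom and polynomial in $n$.

*Proof.* The class $\mathcal G$ is uniformly bounded, and $n^{-1}\sum_{t\le n}|e_t|$ is almost surely bounded. It therefore suffices to approximate each $g\in\mathcal G$ within $C/n$ at the inputs.

The vectors $(g(x_1),\dots,g(x_n))$, $g\in\mathcal G$, form a bounded set in which the vectors of networks are dense. Finitely many networks thus suffice, which proves the first assertion.

If $\nu>0$, the class $\mathcal G$ is uniformly Hölder of order $\gamma=\min(\nu,1/2)$. Compose $g$ with the contraction by $1-\varepsilon$ about the center of $X$, and mollify at scale $\varepsilon/4$. The result $g_\varepsilon$ satisfies

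$$\|g_\varepsilon\|_{s,p}\le(1+C\varepsilon)B,\qquad\sup_X|g_\varepsilon-g|\le C\varepsilon^\gamma,\qquad\|g_\varepsilon\|_{s+1,\infty}\le C\varepsilon^{-s-1}.$$

On a cube, any smooth $f$ is within $C\|f\|_{s+1,\infty}/d$ of a polynomial of degree $d$ in the norm of $C^s$ (Bagby, Bos, & Levenberg, 2002). Thus $g_\varepsilon$ is within $\varepsilon$ of a polynomial of degree $d\le C\varepsilon^{-s-2}$.

That polynomial is a combination of at most $(d+1)^r$ powers $(a'x)^j$ with $j\le d$. As in Mhaskar (1996), choose $b$ with $G^{(j)}(b)\ne0$ and take $j$-th difference quotients of $z\mapsto G(b+za'x)$ at zero. These show that each power is a $C^s$ limit of networks with $j+1$ units.

So a network with $(d+1)^{r+1}$ units is within $2\varepsilon$ of $g_\varepsilon$ in $C^s$. Multiplying it by $1-C\varepsilon$ places it in $\mathcal G$. Taking $\varepsilon=n^{-1/\gamma}$ finishes the proof. ∎
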